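# A Short Proof of the DP-RoLL Error Bound by Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-RoLL estimates a low-rank coefficient matrix from contaminated data under differential privacy. Its main guarantee bounds the error of the last iterate by an optimization term, a statistical term and a privacy term. We give a short, self-contained proof of this bound, with explicit constants, for every differentiable loss, every step size and possibly dependent sub-Gaussian noise. Two averaging arguments control the noise: one tests it against a single random matrix, and the other rounds the rows of the contamination error at random. No covering number, entropy integral or auxiliary nonconvex problem is needed. Like the original proof, ours uses the regularity condition at the iterates. An example shows that the bound is false if the condition is imposed only on row-sparse parameters.

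## 1 Introduction

Multivariate data may be both sensitive and contaminated. DP-RoLL (Anonymous, 2026) treats the two problems together. It fits a low-rank coefficient matrix and a row-sparse mean shift by noisy gradient steps followed by thresholding. The main result of that paper, its Theorem 3, says that a Bregman error of the iterates contracts geometrically to a level set by the statistical noise and the privacy noise.

The difficulty lies in two lemmas of that paper. Its Lemma B.4 bounds the noise uniformly over low-rank matrices plus arbitrary shifts, which are charged a hard-thresholding penalty. The proof introduces an auxiliary nonconvex problem and uses a result on its global minimizers to change the penalty. It then bounds two stochastic processes with the help of an imported maximal inequality. Its Lemma B.7 is a sharp inequality for rank projection, which is referred to two further results without a detailed proof.

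We replace this chain by three elementary lemmas and prove each in full. The *contributions* are these: 1) One random test matrix bounds the low-rank and row-sparse parts of the noise together, using only a one-dimensional tail bound. 2) The change of penalty reduces to computing the variance of a two-point random variable. 3) The projection inequality is proved directly for matrices. 4) A counterexample settles where the regularity condition has to hold.

**Notations.** The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. The operator norm is $\|\cdot\|_{\rm op}$, and $\mathrm{CS}(\cdot)$ is the column space. A matrix $D$ has rows $D_{i\cdot}$, of which $\|D\|_{2,0}$ are nonzero. The hard-thresholding penalty is $P_{2,H}(D;\lambda)=\sum_iP_H(\|D_{i\cdot}\|_2;\lambda)$, where $P_H(a;\lambda)=\lambda a-a^2/2$ for $0\le a<\lambda$ and $P_H(a;\lambda)=\lambda^2/2$ for $a\ge\lambda$. For differentiable $f$, put
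$$\Delta_f(\alpha,\beta)=f(\alpha)-f(\beta)-\langle\nabla f(\beta),\alpha-\beta\rangle,\qquad 2\bar\Delta_f(\alpha,\beta)=\langle\nabla f(\alpha)-\nabla f(\beta),\alpha-\beta\rangle.$$
Finally, $\mathbf D_2(\alpha,\beta)=\|\alpha-\beta\|_F^2/2$.

## 2 Related Work

**Robust Low-Rank Learning.** The proof in Anonymous (2026) is the only earlier proof of the bound that we know. It combines the Bregman recursion of She et al. (2021) with the noise analysis of She & Chen (2017). We keep the recursion, the separation of shifted rows from the other rows, and the union bound over supports. Hu et al. (2026) analyze a distributed relative of the method, with a random design and thresholds that vary between rounds.

**Uniform Bounds on the Noise.** Suprema over low-rank matrices are commonly bounded through covering numbers (Candès & Plan, 2011). Averaging over random directions is a known alternative for Euclidean and operator norms (Hsu et al., 2012; Liu et al., 2025). Our version uses the fact that a shrunken copy of a convex set near a maximizer consists of near-maximizers. This device appears in the analysis of universal portfolios by Blum & Kalai (1999).

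**Random Rounding and Thresholding.** Extending an inequality from sparse vectors to all vectors by sampling is Maurey's method (Pisier, 1981); see also the transfer principle of Oliveira (2013). Our rounding rule is a row-wise form of the sparsifier of Wangni et al. (2018). LeJeune et al. (2021, Section 4.3) observed that Bernoulli smoothing of the $\ell_0$ penalty produces the minimax concave penalty, of which $P_H$ is a case. We apply that observation to the noise term. The projection inequality is due to Liu & Barber (2020), who prove it for vectors and lift it to matrices. We borrow their completion of the square but need no lifting.

Appendix A compares the two proofs of the error bound step by step.

## 3 DP-RoLL Framework

Let $X\in\mathbb R^{n\times p}$ be a fixed design of rank $q$, with $n\ge2$. Let $l=l(\cdot\,;Y)$ be a differentiable loss on $\mathbb R^{n\times m}$. Stack $B\in\mathbb R^{p\times m}$ and $C\in\mathbb R^{n\times m}$ as $\bar B=[B^\top\ C^\top]^\top$, and set $\bar X=[X\ \sqrt nI]$. The true parameter $\bar B^*$ has $\operatorname{rank}(B^*)=r\ge1$ and $\|C^*\|_{2,0}=J\ge1$.

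The algorithm has an inverse step size $\rho>0$, a penalty level $\lambda>0$ and an integer working rank $\vartheta r$, where $\vartheta\ge1$. The error bound of Anonymous (2026) concerns runs in which gradient clipping is inactive, and so does ours. In such a run, step $t$ forms
$$Q=\begin{pmatrix}Q_B\\Q_C\end{pmatrix}=\bar B^{(t)}-\frac1\rho\left\{\bar X^\top\nabla l(\bar X\bar B^{(t)})+N^{(t)}\right\},\qquad N^{(t)}=\begin{pmatrix}N_B^{(t)}\\0\end{pmatrix},\tag{1}$$
where $N_B^{(t)}$ has independent $\mathcal N(0,\sigma_{\rm DP}^2)$ entries. Then $B^{(t+1)}$ is a best approximation of $Q_B$ of rank at most $\vartheta r$, that is, a truncated singular value decomposition. The other block is
$$C^{(t+1)}\in\arg\min_C\ \frac\rho2\|C-Q_C\|_F^2+\frac{\lambda^2}2\|C\|_{2,0},\tag{2}$$
which is obtained by setting to zero the rows of $Q_C$ of norm below $\lambda/\sqrt\rho$.

## 4 Theoretical Analysis

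We first state the bound and then examine the scope of its hypothesis. The proofs are in Appendix B.

### 4.1 Non-asymptotic Error Analysis

The effective noise $\mathcal E=-\nabla l(\bar X\bar B^*)$ is assumed to be sub-Gaussian with $\psi_2$-norm at most $\sigma$. We use only the following consequence of Markov's inequality:
$$\mathbb P\{\langle\mathcal E,W\rangle>u\}\le2e^{-u^2/\sigma^2}\quad\text{for each fixed $W$ with $\|W\|_F\le1$ and each $u>0$.}\tag{3}$$
The error is measured by $\Delta_\psi$, where $\psi(\bar B)=\frac\rho2\|\bar B\|_F^2-l(\bar X\bar B)$. The two complexity terms are
$$P_{\rm stat}=(1+\vartheta)r(q+m)+J(m+\log n),\qquad P_{\rm DP}=(1+\vartheta)r(p+m)+\log n.$$
Given $K,K',K_1,K_2,\tau>0$, the regularity condition at a point $\bar B$ reads
$$\begin{aligned}&(2\bar\Delta_l-K_1\mathbf D_2)(\bar X\bar B,\bar X\bar B^*)+\tau\Delta_l(\bar X\bar B^*,\bar X\bar B)+\frac{\lambda^2}2(\|C\|_{2,0}-J)+K\lambda^2J\\&\quad\ge\Big(K_2+\frac\rho{\sqrt\vartheta}+\tau\rho\Big)\mathbf D_2(B,B^*)+(1+\tau)\rho\,\mathbf D_2(C,C^*)+K'P_{2,H}\big(\sqrt n(C-C^*);\lambda\big).\end{aligned}\tag{4}$$

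**Theorem 1** (Anonymous, 2026, Theorem 3, with explicit constants). *Let $\kappa=\min(K_1,K')$, let $\lambda=A\sigma(m+\log n)^{1/2}$ with $A\ge3/\kappa$, and fix $c_0\ge1$ and $T\ge1$. The following holds with probability at least $1-12n^{-c_0}$. If $\bar B^{(1)},\dots,\bar B^{(T)}$ satisfy (4), then*
$$\begin{aligned}\Delta_\psi(\bar B^*,\bar B^{(T)})\le{}&(1+\tau)^{-T}\Delta_\psi(\bar B^*,\bar B^{(0)})+\frac{C_0}\tau\left\{\sigma^2P_{\rm stat}+\sigma_{\rm DP}^2P_{\rm DP}+\sigma_{\rm DP}^2\log T\right\}\\&-\frac{1-(1+\tau)^{-T}}\tau\min_{1\le t\le T}\Delta_\psi(\bar B^{(t)},\bar B^{(t-1)}),\end{aligned}\tag{5}$$
*where $C_0=KA^2+9c_0/(2\kappa)+9c_0/K_2$.*

The constant $C_0$ depends only on $A,K,K',K_1,K_2$ and $c_0$. The constants in equation (B.21) of the original proof depend on the same quantities.

### 4.2 Scope of the Regularity Condition

The original statement imposes (4) on the set
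$$\mathcal R=\{\bar B:\operatorname{rank}(B)\le\vartheta r,\ \|C\|_{2,0}\le C_sJ\}$$
for some constant $C_s>0$. Its proof applies (4) at the iterates, and the discussion after the statement identifies this as the hypothesis that is needed. Theorem 1 takes that hypothesis. It therefore covers every run that stays in $\mathcal R$ when (4) holds on $\mathcal R$, and it also covers dense iterates that satisfy (4).

The update (2) does not keep the iterates in $\mathcal R$, and no proof can work from the condition on $\mathcal R$ alone.

**Proposition 2.** *Fix $A$, $C_0$ and the privacy budget. There are least-squares problems, indexed by large $n$, such that (4) holds throughout $\mathcal R$ with fixed constants, $\bar B^{(0)}=0$, clipping is inactive, and (5) fails with probability tending to one.*

## 5 Conclusion

The DP-RoLL error bound follows from two averaging arguments, a comparison of singular values and the three-point Bregman identity. The proof needs no convexity, no independence among the entries of $\mathcal E$ and no restriction on the step size. It does not address when the iterates satisfy the regularity condition. By Proposition 2, that question needs further hypotheses, for example on the starting point.

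## A Comparison with the Original Proof

Table A.1: What each step rests on.

| Step | Anonymous (2026) | This paper |
|---|---|---|
| Noise on a fixed support | Two stochastic processes; Lemma 5 of She & Chen (2017) | One random test matrix (Lemma B.1) |
| From $\ell_0$ to $P_{2,H}$ | Global minimizer of an auxiliary nonconvex problem; Lemma 1 of She (2012) | A two-point variance (Lemma B.2) |
| Rank projection | Two results cited from She (2013); details omitted | Direct comparison of singular values (Lemma B.3) |
| Contraction | Bregman recursion | The same recursion |

## B Technical Details

### B.1 Proof of Theorem 1

The proof uses the three lemmas of Appendix B.3. Put $k=(1+\vartheta)r$ and $x=c_0\log n$.

**The noise.** We apply Lemma B.1 and the inequality $uv\le u^2/(2\kappa)+\kappa v^2/2$, and note that $9\sigma^2(m+\log n)\le\kappa^2\lambda^2$. With probability at least $1-6e^{-x}$, all $B$ of rank at most $k$ and all $D$ then satisfy
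$$\langle\mathcal E,XB+D\rangle\le\frac\kappa2\left\{\|XB+D\|_F^2+\lambda^2\|D\|_{2,0}\right\}+\Gamma_1,\qquad\Gamma_1=\frac{9\sigma^2}{2\kappa}\{k(q+m)+x\}.$$
On the same event, Lemma B.2 and $\kappa=\min(K_1,K')$ give
$$\langle\mathcal E,XB+D\rangle\le\frac{K_1}2\|XB+D\|_F^2+K'P_{2,H}(D;\lambda)+\Gamma_1.\tag{B.1}$$

Each $-N_B^{(t)}$ satisfies (3) with $\sqrt2\,\sigma_{\rm DP}$ in place of $\sigma$. Apply Lemma B.1 to it with design $I_p$, with $D=0$ and with $x+\log T$ in place of $x$. With probability at least $1-6e^{-x}$, for all $0\le t<T$ and all $B$ of rank at most $k$,
$$-\langle N_B^{(t)},B\rangle\le\frac{K_2}2\|B\|_F^2+\Gamma_2,\qquad\Gamma_2=\frac{9\sigma_{\rm DP}^2}{K_2}\{k(p+m)+x+\log T\}.\tag{B.2}$$
Both (B.1) and (B.2) hold with probability at least $1-12n^{-c_0}$. The rest of the proof is deterministic.

**One step.** Write $a_t=\Delta_\psi(\bar B^*,\bar B^{(t)})$ and $g_t=\Delta_\psi(\bar B^{(t)},\bar B^{(t-1)})$. Fix $0\le t<T$. Let $h=\bar B^{(t+1)}-\bar B^*$ have blocks $h_B$ and $h_C$, so that $\operatorname{rank}(h_B)\le k$. Put $L=2\bar\Delta_l(\bar X\bar B^{(t+1)},\bar X\bar B^*)$. By (1),
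$$\rho(\bar B^{(t+1)}-Q)=\nabla\psi(\bar B^{(t+1)})-\nabla\psi(\bar B^{(t)})+\bar X^\top\nabla l(\bar X\bar B^{(t+1)})+N^{(t)}.$$
Taking the inner product with $h$ and using the definitions of $\Delta_\psi$ and $\mathcal E$, we get
$$\rho\langle\bar B^{(t+1)}-Q,h\rangle=a_{t+1}-a_t+g_{t+1}+L-\langle\mathcal E,\bar Xh\rangle+\langle N_B^{(t)},h_B\rangle.\tag{B.3}$$

To bound the left side, use Lemma B.3 for the $B$-block, and compare $C^{(t+1)}$ with $C^*$ in (2) for the $C$-block. This gives the first inequality below:
$$\begin{aligned}\rho\langle\bar B^{(t+1)}-Q,h\rangle&\le\frac\rho{2\sqrt\vartheta}\|h_B\|_F^2+\frac\rho2\|h_C\|_F^2-\frac{\lambda^2}2\big(\|C^{(t+1)}\|_{2,0}-J\big)\\&\le L-\tau a_{t+1}+K\lambda^2J-\frac{K_1}2\|\bar Xh\|_F^2-K'P_{2,H}(\sqrt nh_C;\lambda)-\frac{K_2}2\|h_B\|_F^2.\end{aligned}$$
The second inequality is (4) at $\bar B^{(t+1)}$, rearranged using $a_{t+1}=\frac\rho2\|h\|_F^2-\Delta_l(\bar X\bar B^*,\bar X\bar B^{(t+1)})$.

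Substitute this bound into (B.3), and apply (B.1) and (B.2) with $B=h_B$ and $D=\sqrt nh_C$. The term $L$, the quadratic terms and the penalty cancel, leaving
$$(1+\tau)a_{t+1}\le a_t+\Gamma-g_{t+1},\qquad\Gamma=K\lambda^2J+\Gamma_1+\Gamma_2.$$

**Iteration.** Since $\sum_{j=1}^T(1+\tau)^{-j}=\{1-(1+\tau)^{-T}\}/\tau$, it follows that
$$a_T\le(1+\tau)^{-T}a_0+\frac{1-(1+\tau)^{-T}}\tau\Big(\Gamma-\min_{1\le t\le T}g_t\Big).$$
Because $J\ge1$ and $c_0\ge1$, we have $0\le\Gamma\le C_0\{\sigma^2P_{\rm stat}+\sigma_{\rm DP}^2(P_{\rm DP}+\log T)\}$. This proves (5). □

### B.2 Proof of Proposition 2

This subsection is not used in the proof of Theorem 1. Let $\mathbf 1\in\mathbb R^n$ be the all-ones vector and $\mathbf e_1$ the first basis vector. Take
$$p=m=r=J=C_s=T=1,\quad\vartheta=16,\quad X=\tfrac12\mathbf 1,\quad\rho=\tfrac54n,\quad B^*=n,\quad\sqrt nC^*=\mathbf e_1.$$
Let $Y=\bar X\bar B^*$ and $l(Z)=\|Z-Y\|_2^2/2$. Then $\mathcal E=0$, so $\sigma=1$ is admissible. At $\bar B^{(0)}=0$ the per-sample gradients have size $Y_i/2\le n$, so clipping at level $n$ is inactive. For a fixed privacy budget, $\sigma_{\rm DP}$ is proportional to the clipping level (Anonymous, 2026, equation 10). Hence $\sigma_{\rm DP}=O(n)$.

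We check (4) on $\mathcal R$ with $K=2$, $K'=1$ and $K_1=K_2=\tau=1/10$. Put $u=B-B^*$ and $v=\sqrt n(C-C^*)$. Then $v$ has at most two nonzero entries. The penalty terms on the left of (4) total at least $3\lambda^2/2$, and the one on the right is at most $\lambda^2$. For the other terms, twice the left side minus twice the right side is
$$2\|\tfrac u2\mathbf 1+v\|_2^2-\big(\tfrac1{10}+\tfrac{7n}{16}\big)u^2-\tfrac{11}8\|v\|_2^2\ \ge\ \big(\tfrac n{16}-\tfrac1{10}\big)u^2-2\sqrt2\,|u|\,\|v\|_2+\tfrac58\|v\|_2^2.$$
This is nonnegative for $n\ge53$.

In the first step, $Q_B=n/5+O_{\mathbb P}(1)$ and $\sqrt nQ_C=4Y/5$. For large $n$, every entry of $Q_C$ survives thresholding. Thus $(u,v)$ moves from $(-n,-\mathbf e_1)$ to $(-\frac45n+O_{\mathbb P}(1),\ \frac25n\mathbf 1-\frac15\mathbf e_1)$. At both points,
$$\Delta_\psi(\bar B^*,\bar B)=\tfrac58\big(nu^2+\|v\|_2^2\big)-\tfrac12\|\tfrac u2\mathbf 1+v\|_2^2=\big(\tfrac12+o_{\mathbb P}(1)\big)n^3.$$
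Since $\rho=\|\bar X\|_{\rm op}^2$, we have $\Delta_\psi\ge0$, so the last term of (5) is nonpositive. The middle term is $O(n^2\log n)$. The right side of (5) is therefore at most $(\frac5{11}+o(1))n^3$, while the left side is $(\frac12+o_{\mathbb P}(1))n^3$. □

### B.3 Technical Lemmas

**Lemma B.1** (Random test matrix). *Let $\mathcal E\in\mathbb R^{n\times m}$ satisfy (3), let $X\in\mathbb R^{n\times p}$ have rank $q$, let $k\ge1$ be an integer and let $x>0$. With probability at least $1-6e^{-x}$, every $W=XB+D$ with $\operatorname{rank}(B)\le k$ and $D\in\mathbb R^{n\times m}$ satisfies*
$$\langle\mathcal E,W\rangle\le3\sigma\left\{k(q+m)+\|D\|_{2,0}(m+\log n)+x\right\}^{1/2}\|W\|_F.$$

*Proof.* Fix $S\subseteq\{1,\dots,n\}$, and let $X_{-S}$ be $X$ with the rows in $S$ set to zero. Let $\mathcal K$ be the set of $(U,V,H)\in\mathbb R^{n\times k}\times\mathbb R^{k\times m}\times\mathbb R^{n\times m}$ such that
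$$\mathrm{CS}(U)\subseteq\mathrm{CS}(X_{-S}),\qquad\|U\|_{\rm op}\le1,\qquad H_{i\cdot}=0\ \ (i\notin S),\qquad\|V\|_F^2+\|H\|_F^2\le1.$$
This set is the product of a ball in $U$ and a ball in $(V,H)$. Its dimension is at most $d=k(q+m)+|S|m$.

On $\mathcal K$ we have $\|UV+H\|_F\le1$, because the two summands occupy disjoint rows. Moreover, every $W=XB+D$ of unit norm, with $\operatorname{rank}(B)\le k$ and $D$ supported on the rows in $S$, has the form $UV+H$ for a point of $\mathcal K$. To see this, take $H=W-X_{-S}B$, let $U$ be an orthonormal basis of $\mathrm{CS}(X_{-S}B)$ padded with zero columns, and take $V=U^\top X_{-S}B$. It therefore suffices to bound
$$\mu=\max_{\mathcal K}\Phi,\qquad\Phi(U,V,H)=\langle\mathcal E,UV+H\rangle.$$

The function $\Phi$ is affine in $U$ and linear in $(V,H)$. In particular, $|\Phi|\le\mu$ on $\mathcal K$. If $z_0$ is a maximizer and $z\in\mathcal K$, expanding in the two blocks gives
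$$\Phi\big(\tfrac78z_0+\tfrac18z\big)\ge\tfrac{49}{64}\mu-\tfrac{15}{64}\mu\ge\tfrac12\mu.$$
So $\Phi\ge\mu/2$ on the subset $\frac78z_0+\frac18\mathcal K$ of $\mathcal K$. This subset has at least a fraction $8^{-d}$ of the volume of $\mathcal K$, measured in the linear span of $\mathcal K$.

Now draw $z$ uniformly from $\mathcal K$, independently of $\mathcal E$. For $u>0$,
$$8^{-d}\,\mathbb P\{\mu>2u\}\le\mathbb P\{\Phi(z)>u\}\le2e^{-u^2/\sigma^2}.$$
The first inequality follows by conditioning on $\mathcal E$, and the second by conditioning on $z$ and using (3). Take $2u=3\sigma(d+|S|\log n+x)^{1/2}$. Since $\log8<9/4$, we obtain $\mathbb P\{\mu>2u\}\le2n^{-|S|}e^{-x}$. The sum of these bounds over all $S$ is $2(1+1/n)^ne^{-x}\le6e^{-x}$. □

**Lemma B.2** (Random rounding). *Fix matrices $E,Z\in\mathbb R^{n\times m}$ and numbers $\kappa,\lambda>0$ and $\Gamma$. Suppose that*
$$\langle E,Z+D\rangle\le\frac\kappa2\left\{\|Z+D\|_F^2+\lambda^2\|D\|_{2,0}\right\}+\Gamma\quad\text{for all }D.$$
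*Then the same inequality holds for all $D$ with $2P_{2,H}(D;\lambda)$ in place of $\lambda^2\|D\|_{2,0}$.*

*Proof.* Given $D$, form a random matrix $\tilde D$ as follows. A row of norm $a\in(0,\lambda)$ is stretched to norm $\lambda$ with probability $a/\lambda$, and is set to zero otherwise. All other rows are kept. Then $\mathbb E\tilde D=D$. A rounded row has variance $\lambda a-a^2$ and contributes $\lambda a$ to $\lambda^2\,\mathbb E\|\tilde D\|_{2,0}$. These add up to $2P_H(a;\lambda)$. A kept row has no variance and contributes $0$ or $\lambda^2$, which is again $2P_H(a;\lambda)$. Hence
$$\mathbb E\left\{\|Z+\tilde D\|_F^2+\lambda^2\|\tilde D\|_{2,0}\right\}=\|Z+D\|_F^2+2P_{2,H}(D;\lambda).$$
Apply the hypothesis to $\tilde D$ and take expectations. □

**Lemma B.3** (Rank projection; Liu & Barber, 2020). *Let $\vartheta\ge1$ and let $s=\vartheta r$ be a positive integer. Let $P$ consist of the $s$ leading terms of a singular value decomposition of a matrix $Q$. If $\operatorname{rank}(B)\le r$, then*
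$$\langle P-Q,P-B\rangle\le\frac1{2\sqrt\vartheta}\|P-B\|_F^2.$$

*Proof.* If $\operatorname{rank}(Q)\le s$, then $P=Q$ and there is nothing to prove. Otherwise write the decomposition as $Q=\sum_j\gamma_ju_jv_j^\top$ with $\gamma_1\ge\gamma_2\ge\cdots$, and put $M=P+\sqrt\vartheta(Q-P)$. Since $\langle Q-P,P\rangle=0$, the claim is equivalent to $2\langle M,B\rangle-\|B\|_F^2\le\|P\|_F^2$.

Let $\Pi$ be the orthogonal projection onto $\mathrm{CS}(B)$, and let $w_j=\|\Pi u_j\|_2^2$. Completing the square gives
$$2\langle M,B\rangle-\|B\|_F^2\le\|\Pi M\|_F^2=\sum_{j\le s}w_j\gamma_j^2+\vartheta\sum_{j>s}w_j\gamma_j^2.$$
We have $0\le w_j\le1$ and $\sum_jw_j\le\operatorname{tr}\Pi\le r$, so $\vartheta\sum_{j>s}w_j\le s-\vartheta\sum_{j\le s}w_j\le\sum_{j\le s}(1-w_j)$. As the $\gamma_j$ are nonincreasing, the last term of the display is at most $\sum_{j\le s}(1-w_j)\gamma_j^2$. The right side is thus at most $\sum_{j\le s}\gamma_j^2=\|P\|_F^2$. □
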